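# Strategies for Milestone-driven Start-ups with Many Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** **Problem definition:** A start-up must bring $d$ performance metrics to their targets before any of them falls to zero. The entrepreneur switches among $N$ costly activities, each of which sets the drift and covariance of all the metrics. Wang (2026) solves the case $d=1$ and regards the multi-metric model as intractable. **Methodology/results:** We treat every $d$ and $N$, with no symmetry assumption. Risk is governed by finitely many weighted sums of the metrics, which we call *bottlenecks*. They give the asymptotics of the minimal failure probability. A firm worth pursuing has value equal to a linear-programming surplus times the optimal survival probability, up to a logarithmic error. The exactly optimal policy serves whichever bottleneck, or growth itself, has the lowest score. Where two scores cross, it traverses a one-dimensional efficient frontier. **Managerial implications:** The quantity most in need of protection may be a combination of metrics. Monitoring metrics separately can misjudge the risk of failure by an exponential factor.

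## 1. Introduction

A funding milestone is rarely a single number. Investors may ask for users, revenue and retention together, and a collapse in any one can end the firm. Activities also cut across metrics: a discount brings in users at the expense of revenue, and changes the uncertainty of both.

Wang (2026) solves the milestone problem with one metric and arbitrarily many activities. That paper closes by identifying the single metric as a limitation. With several metrics, the Hamilton–Jacobi–Bellman (HJB) equation is a fully nonlinear partial differential equation, which the paper considers intractable. We ask what an entrepreneur should do in that model.

**Main Results.** Let $L$ measure the size of the targets and the reward. From the drifts and covariances we construct a finite set $F$ of nonnegative weight vectors, the bottlenecks. We then prove three results.

1. *Survival* (Theorem 1). For almost every menu of activities, the minimal failure probability $\psi(x)$ is within a constant factor of $\max_{\theta\in F}e^{-\theta\cdot x}$ at all states. For every menu, $\psi(x)\sim C_\theta e^{-\theta\cdot x}$ along each ray outside finitely many hyperplanes.
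2. *Value* (Theorem 2). Let $s(x)$ be the reward minus the least cost of reaching the milestone without noise. If this linear program is nondegenerate and $s(x)\ge0$, the value is $s(x)(1-\psi(x))+O(\log L)$. The error is $O(1)$ once all metrics exceed a multiple of $\log L$.
3. *Policy* (Theorem 3). Each bottleneck has a score, essentially $\theta\cdot x$, and growth has the score $\log L$. When one score is lowest by a fixed margin, a profitable firm optimally uses only the safest activities for that bottleneck, or only the most cost-effective ones for growth. Between two such regions it follows an efficient frontier. A firm with negative surplus behaves analogously, with riskiest in place of safest.

The constants do not depend on $L$. For $d=1$, the frontiers are the type-I and type-II frontiers of Wang (2026).

**Technical contributions.** Large deviations arguments usually identify an exponent and a policy that attains it. Such estimates are too coarse to determine the choices of an exactly optimal policy. We therefore first obtain bounds up to constant factors, using an implicitly defined smoothing of $\min_\theta\theta\cdot x$. We then prove a Liouville theorem: an entire solution of the HJB equation that obeys these bounds with one or two terms is an exponential or a plane wave. Elliptic compactness turns this into a statement about optimal activities.

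**Managerial Contributions.** The weights to monitor follow from the menu and need not be chosen by judgment. For almost every menu, a bottleneck involving $k$ metrics has exactly $k$ safest activities. The firm should turn from protection to growth once every bottleneck has a buffer logarithmic in the stakes.

**Free Lower Boundary Variation.** The results for a profitable firm persist when the entrepreneur may abandon at will. We also locate the abandonment boundary to within a bounded distance, away from failure and degeneracy.

**Organization of the Paper.** §2 reviews related work, §3 states the model, and §4 defines the bottlenecks. §5 contains the main theorems and §6 treats abandonment. §§7–8 discuss the results and their limits. The proofs are in the Electronic Companion.

## 2. Related literature

Pestien and Sudderth (1985) show that a scalar diffusion is best steered to a goal by maximizing the ratio of drift to variance. Radner and Shepp (1996) and Harrison and Sunar (2015) solve scalar problems with many controls through efficient frontiers. Wang and Zenios (2022) introduce the venture model with two activities, and Wang (2026) solves it for any number. Miao (2026) studies scalar diffusions with finite action sets more broadly. All these models have a one-dimensional state.

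In two dimensions, McKean and Shepp (2006) find the minimal ruin probability when a unit drift is shared between two independent Brownian motions. Grandits (2019) adds constraints on the sharing, and Grandits and Klein (2021) allow correlation. These solutions use symmetry or perfect correlation, and the covariance is not controlled. Hipp and Schmidli (2004) obtain Cramér–Lundberg asymptotics under optimal control in one dimension. To our knowledge, Theorem 1 is the first such result for general drift and covariance control in an orthant.

The closest multidimensional work concerns logarithmic asymptotics. Dupuis and Kushner (1989) minimize escape probabilities through a differential game. For tandem queues, Atar, Dupuis and Shwartz (2004) find that the limiting value is a minimum of finitely many affine functions, which they interpret through bottleneck stations. We borrow their term. Our results go beyond the exponent and describe the optimal policy before the limit is taken.

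Several ingredients have precedents. Reduction to the worst linear projection recalls Blackwell (1956). Finiteness of the bottlenecks is akin to the polyhedrality theorem of Hillestad and Jacobsen (1980) for reverse convex programs. Our smoothing refines the exponential mollification of Dupuis and Wang (2007). Bounded loss against a nondegenerate linear program is familiar from Jasin and Kumar (2012). The Liouville argument uses the sliding technique that Berestycki and Hamel (2007) apply to almost planar fronts.

## 3. Model Formulation

The state is $X(t)\in\mathbb R^d$. Activity $i\in\{1,\dots,N\}$ has a cost rate $c_i>0$, a drift $b_i\in\mathbb R^d$ and a positive definite covariance $A_i$. We call this list the *menu*. A policy is a progressively measurable activity process $i(t)$ on a filtered probability space carrying a $d$-dimensional Brownian motion $B$. The state satisfies
$$dX(t)=b_{i(t)}\,dt+A_{i(t)}^{1/2}\,dB(t).$$

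Vector inequalities are coordinatewise. The firm fails on leaving $\mathcal O=(0,\infty)^d$. It earns $R$ on reaching the milestone $\mathcal M=\{x:x\ge U\}$. If $\tau$ is the time of the first of these events, the value is
$$V(x)=\sup\ \mathbb E_x\Big[R\,\mathbf 1_{\{X(\tau)\in\mathcal M\}}-\int_0^\tau c_{i(t)}\,dt\Big].$$
We also study the pure survival problem, with no milestone and no costs:
$$\psi(x)=\inf\ \mathbb P_x\big(X(t)\notin\mathcal O\text{ for some }t\ge0\big).$$

### 3.1. Discussion about Model Assumptions

We assume that some probability vector $\mu^\circ$ satisfies $\sum_i\mu_i^\circ b_i>0$. An individual activity may therefore harm some metrics. Without this assumption, a nonnegative combination of the metrics has nonpositive drift under every activity, and $\psi\equiv1$.

As in Wang (2026), there is no discounting and switching is free.

### 3.2. Summary of Model Elements

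Fix the menu and a number $\eta\in(0,1)$. An instance of size $L\ge2$ consists of targets $U_k\in[\eta L,L]$ and a reward $R\in(0,L]$.

The positive constants $c$ and $C$ may change between occurrences. They depend only on the menu and $\eta$, and never on $L$, $U$, $R$ or the state.

## 4. Preliminaries

Write $\mathcal G_if=b_i\cdot\nabla f+\frac12\operatorname{tr}(A_iD^2f)$. The value functions are classical solutions of
$$\max_i(\mathcal G_iV-c_i)=0\ \text{ on }\mathcal O\setminus\mathcal M,\qquad \min_i\mathcal G_i\psi=0\ \text{ on }\mathcal O.\tag{1}$$
An activity is *optimal at $x$* if it attains the extremum there. By Itô's formula, an optimal policy uses only such activities, at almost every time.

For $\theta\ge0$, $\theta\ne0$, the *composite metric* $\theta\cdot X$ has effective drift
$$\mathsf a_i(\theta)=\frac{2\,b_i\cdot\theta}{\theta^\top A_i\theta}$$
under activity $i$. In the terminology of Wang (2026), a larger effective drift means a safer activity. Put
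$$\Lambda_i(\theta)=\tfrac12\theta^\top A_i\theta-b_i\cdot\theta,\qquad \Theta=\{\theta\ge0:\ \theta\ne0,\ \Lambda_i(\theta)\ge0\text{ for all }i\}.$$
Thus $\mathcal G_ie^{-\theta\cdot x}=\Lambda_i(\theta)e^{-\theta\cdot x}$. Averaging with $\mu^\circ$ gives
$$\min_i\Lambda_i(\theta)\le-c|\theta|+C|\theta|^2\qquad(\theta\ge0).\tag{2}$$
Hence $\Theta$ is closed and bounded away from zero.

**Definition 1.** A *bottleneck* is a minimizer of $w\cdot\theta$ over $\Theta$ for some $w>0$. The set of bottlenecks is $F$. A bottleneck is *primary* if it is an extreme point of $\operatorname{conv}F$, and *secondary* otherwise. Let $I(\theta)=\{i:\Lambda_i(\theta)=0\}$.

A bottleneck has $\max_i\mathsf a_i(\theta)=1$, so $I(\theta)$ consists of the safest activities for $\theta\cdot X$.

**Proposition 1.** *A bottleneck with $k$ positive coordinates is a nonsingular solution, in those coordinates, of $k$ of the equations $\Lambda_i(\theta)=0$. Consequently*
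$$|F|\le\sum_{k\ge1}\binom dk\binom Nk2^k.$$
*Outside a Lebesgue-null set of menus, every bottleneck is primary and satisfies $|I(\theta)|=|\operatorname{supp}\theta|$.*

Define $\varphi(x)=\min_{\theta\in F}\theta\cdot x$. For $x\in\mathcal O$,
$$\varphi(x)=\min_{\xi\ge0,\ \xi\ne0}(\xi\cdot x)\max_i\mathsf a_i(\xi),\qquad c\min_kx_k\le\varphi(x)\le C\min_kx_k.$$
So $\varphi$ is the worst single-metric ruin exponent among all composite metrics.

**Definition 2.** The *fluid cost* and the *surplus* are
$$J(x)=\min\Big\{\sum_ic_it_i:\ t\ge0,\ x+\sum_it_ib_i\ge U\Big\}=\max_{p\in P}\,p\cdot(U-x),\qquad s(x)=R-J(x).$$
Here $P=\{p\ge0:p\cdot b_i\le c_i\text{ for all }i\}$ is a bounded polytope. A state $x\in\mathcal O\setminus\mathcal M$ is *$\eta$-regular* if $J$ is affine on the ball of radius $\eta L$ about $x$.

Regularity excludes only neighborhoods of finitely many hyperplanes through $U$. At a regular state the maximizing price $p$ is a unique vertex of $P$. The *reduced cost* of activity $i$ is $r_i=c_i-p\cdot b_i\ge0$. It vanishes for the activities that are most cost-effective for the composite metric $p\cdot X$.

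**Definition 3.** The *scores* are
$$S_\theta(x)=\begin{cases}\theta\cdot x,&\theta\text{ primary},\\ \theta\cdot x-\gamma\log(2+\varphi(x)),&\theta\text{ secondary},\end{cases}\qquad S_0(x)=\log L.$$
The label $0$ stands for growth. The constant $\gamma$ depends only on the menu and $\eta$, and is fixed in the proofs.

## 5. Fixed Lower Boundary Case

### 5.1. High-Level: Survival and Value

We begin with the risk of failure.

**Theorem 1.** *(a) For all $x\in\mathcal O$,*
$$e^{-\varphi(x)}\le\psi(x)\le C\sum_{\theta\in F}e^{-S_\theta(x)}.$$
*The explicit feedback policy of Lemma 3 achieves the upper bound.*

*(b) For each primary $\theta$ there is $C_\theta\in[1,\infty)$ such that $e^{\theta\cdot x}\psi(x)\to C_\theta$ whenever $\min_kx_k\to\infty$ and $S_{\theta'}(x)-S_\theta(x)\to\infty$ for all $\theta'\in F\setminus\{\theta\}$.*

If there are no secondary bottlenecks, (a) reads $e^{-\varphi}\le\psi\le Ce^{-\varphi}$. For any menu, if $\theta$ is the unique minimizer in $\varphi(x)$, then (b) gives $\psi(tx)\sim C_\theta e^{-t\theta\cdot x}$ as $t\to\infty$.

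The logarithmic correction cannot be dropped. For $d=N=2$, $b_i=e_i$ and identity covariances, McKean and Shepp (2006) find $\psi(t,t)=(1+2t)e^{-2t}$. There $(2,0)$ and $(0,2)$ are primary, and $(1,1)$ is secondary.

We now restore the milestone and the costs. As with one metric, there are two regimes.

**Theorem 2.** *Let $x$ be $\eta$-regular.*

**Case (1).** *If $s(x)\ge0$, then*
$$-C\min\Big\{\log L,\ 1+L\sum_{\theta\in F}e^{-S_\theta(x)}\Big\}\le V(x)-s(x)\big(1-\psi(x)\big)\le C.$$

**Case (2).** *Suppose $s(x)\le-\eta L$ and $b_i>0$ for all $i$. With $\underline a_k=\min_i\mathsf a_i(e_k)$,*
$$cL\sum_ke^{-\underline a_kx_k}-C\le V(x)-s(x)\le CL\sum_ke^{-\underline a_kx_k}.$$

**Intuition.** Avoiding failure requires protecting all metrics at once, and they compete for the same activities. This competition creates the composite bottlenecks. In Case (2), failure spares the firm a loss, and one metric suffices to bring it about. Only individual metrics then matter.

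### 5.2. Detailed Characterization of the Optimal Policy

Let $x$ be $\eta$-regular. We use common notation for the two cases.

| | Case (1) | Case (2) |
|---|---|---|
| Hypothesis | $s(x)\ge\eta L$ | $s(x)\le-\eta L$, all $b_i>0$ |
| Sign $\sigma$ | $+1$ | $-1$ |
| Labels $\mathcal B$ | $F\cup\{0\}$ | $\{\underline a_1e_1,\dots,\underline a_de_d\}\cup\{0\}$ |

The label $0$ counts as primary. In Case (2), all nonzero labels count as primary and have score $\theta\cdot x$. Define
$$\ell_i(\theta)=\sigma\Lambda_i(\theta)\quad(\theta\ne0),\qquad \ell_i(0)=r_i.$$
These numbers are nonnegative. For $\theta\ne0$, they vanish for the safest activities in Case (1) and for the riskiest in Case (2).

A set $T$ of primary labels *leads by $K$ at $x$* if $\min_kx_k\ge K$ and
$$S_{\theta'}(x)\ge S_\theta(x)+K\qquad\text{for all }\theta\in T,\ \theta'\in\mathcal B\setminus T.$$

**Efficient Frontier between two labels.** For distinct primary labels $\theta,\theta'$ with $\theta'\ne0$, set
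$$v=\theta'-\theta,\qquad a_i=\frac{2(b_i-A_i\theta)\cdot v}{v^\top A_iv},\qquad h_i=\frac{2\ell_i(\theta)}{v^\top A_iv}.$$
The *efficient frontier* is the lower convex hull of the points $(a_i,h_i)$. Its supporting line of slope $q$ touches the activities that minimize $h_i-a_iq$. The slope will follow the equation
$$Q'=\sigma\mathbf 1_{\{\theta\ne0\}}Q^2+\min_i(h_i-a_iQ),\qquad Q(0)=\sigma/2.\tag{3}$$

**Statement of the Optimal Policy.**

**Theorem 3.** *Let $x$ be $\eta$-regular and in Case (1) or Case (2).*

*(a) There is a constant $K$ such that, if $\{\theta\}$ leads by $K$ at $x$, every activity optimal at $x$ has $\ell_i(\theta)=0$.*

*(b) For all $M,\delta>0$ there is $K=K(M,\delta)$ with the following property. Suppose $\{\theta,\theta'\}$ leads by $K$ at $x$, with $\theta'\neq0$, and that $y=S_{\theta'}-S_\theta$ satisfies $|y(x)|\le M$. Then:*

- *The solution of (3) exists on $\mathbb R$ and moves strictly monotonically to $0$. Its limit at $-\infty$ is $\sigma$ if $\theta\ne0$, and $\sigma\infty$ if $\theta=0$.*
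- *There is $y_0\in[-C,C]$ such that, whenever $|x'-x|\le M$, every activity optimal at $x'$ minimizes $h_i-a_iQ(t)$ for some $t$ within $\delta$ of $y(x')-y_0$.*

*The thresholds $K$ do not depend on $L,U,R,x$, and $C$ does not depend on $M,\delta$.*

Part (b) says that the optimal policy is locally an interval policy in the single variable $y$, with switching points determined up to a common shift and an error $\delta$. It visits activities in their order along the frontier.

Suppose there are no secondary bottlenecks. Taking $M$ to be the threshold in (a), the theorem covers every state in the two cases, except where some metric is bounded or the three lowest scores are within a bounded distance of each other.

For $d=1$ and $\theta=0$, let $\mathsf a_i=2b_i/A_i$ and $\mathsf h_i=2c_i/A_i$. Then $h_i-a_iQ$ is proportional to $\mathsf h_i-\mathsf a_i(p+vQ)$. The slope $p+vQ$ falls from $+\infty$ to $p$ in Case (1), and rises from $-\infty$ to $p$ in Case (2). These are the two frontiers of Wang (2026).

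### 5.3. Comparison with Metric-by-Metric Analysis

One might hope that it suffices to apply the single-metric theory to each coordinate. This fails even for simple menus.

**Proposition 2.** *Let $N=d$, $b_i=e_i$ and $A_i=A$.*

*(a) If $A$ has unit diagonal and all other entries equal to $\rho\in(0,1)$, there are $2^d-1$ primary bottlenecks, and*
$$\varphi(t,\dots,t)=\frac{2t}{1+\rho(d-1)}.$$

*(b) For general $A$, computing $\varphi(1,\dots,1)$ is NP-hard when $d$ is part of the input.*

In (a), each metric considered alone has minimal failure probability $e^{-2t}$. Separate monitoring thus overstates the exponent by the factor $1+\rho(d-1)$. Part (b) shows that the model is hard when there are many metrics. For fixed $d$, Proposition 1 leaves only $O(N^d)$ candidate bottlenecks.

## 6. Extension: Free Lower Boundary Case

Suppose the entrepreneur may also stop at any time and receive nothing. Let $V^{Fr}$ be the resulting value.

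**Proposition 3.** *There is a constant $K$ such that:*

*(a) $V^{Fr}(x)=0$ at every $x\in\mathcal O$ with $J(x)\ge R+K$.*

*(b) $V^{Fr}(x)>0$ at every $\eta$-regular $x$ with $J(x)\le R-K$ and $\min_{\theta\in F}S_\theta(x)\ge\log L$.*

*Moreover, Case (1) of Theorems 2 and 3 holds for $V^{Fr}$.*

Where growth has the lowest score, the firm should therefore be abandoned when the fluid cost reaches the reward, up to a bounded margin.

## 7. Discussion

The two measures in Wang (2026), riskiness and cost-effectiveness, remain the relevant ones with many metrics. They must be applied to different composites. Riskiness is measured along the current bottleneck, which depends on drifts and covariances. Cost-effectiveness is measured along the price vector, which depends on drifts, costs and the remaining shortfall. Efficient frontiers describe the transitions, including those from one bottleneck to another, which have no single-metric counterpart.

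## 8. Conclusion

We have described the value and the optimal policy of the multi-metric milestone problem through finitely many quadratic systems, one linear program and a scalar differential equation.

The description is not a closed form, and it has limits. We do not compute $C_\theta$ or the thresholds $K$. Theorem 3(a) does not choose among the activities with $\ell_i(\theta)=0$. The policy is not described near the failure boundary, where three scores meet, where a secondary bottleneck competes, or where the surplus is small relative to $L$. Theorems 2 and 3 require a regular state, and Case (2) requires positive drifts. Singular covariances, which would arise from a hard cash budget, are not covered.

---

# The Electronic Companion

## Appendix A. Proof of Results for the Fixed Lower Boundary Case

We use three standard facts. They apply because the coefficients are constant and uniformly elliptic, and the domains satisfy a uniform exterior cone condition. The last two concern the equation
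$$\min_i(\varepsilon r_i+\sigma\mathcal G_iW)=0,\qquad \varepsilon\ge0,\quad\sigma=\pm1.\tag{4}$$

**(S1) Dynamic programming.** Every Borel feedback rule generates a weak solution of the state equation, and the dynamic programming principle holds. The functions $V,V^{Fr},\psi$ are continuous on $\overline{\mathcal O}$, and $V,\psi$ are $C^2$ solutions of (1). Where $V^{Fr}$ is positive in $\mathcal O\setminus\mathcal M$, it is a $C^2$ solution of the equation for $V$. See Krylov (1980), Lions (1983), and Gilbarg and Trudinger (2001, Ch. 17).

**(S2) Compactness.** Let $W_n>0$ solve (4) with $\varepsilon_n\to\varepsilon$ on balls that exhaust $\mathbb R^d$, with $W_n(0)$ bounded. Then a subsequence converges in $C^2_{\rm loc}$ to a solution of (4). The limit is positive if $\varepsilon_n=0$ and $W_n(0)=1$. This follows from the Krylov–Safonov Harnack inequality and the Evans–Krylov estimate (Gilbarg and Trudinger 2001, Chs. 9 and 17).

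**(S3) Strong maximum principle.** If the difference $D$ of two $C^2$ solutions of (4) on $\mathbb R^d$ attains its supremum, it is constant. Indeed, at each point some $i$ has $\mathcal G_iD\ge0$, so Gilbarg and Trudinger (2001, Theorem 3.5) applies.

For a probability vector $\mu$, write $\mathcal G_\mu=\sum_i\mu_i\mathcal G_i$. The notation $f\asymp g$ means that $f/g$ lies between two positive constants.

### A.1. Proof of Proposition 1

For $w>0$ with $\min_{\theta\in\Theta}w\cdot\theta=1$, let
$$\Pi_w=\{\theta\ge0:w\cdot\theta\le1\},\qquad F_w=\Theta\cap\Pi_w.$$
Then $F$ is the union of the sets $F_w$.

**Lemma 1.** *Let $\theta\in F_w$.*

*(a) If $v\ne0$, $w\cdot v\le0$, and $v_k\ge0$ for $k\notin\operatorname{supp}\theta$, then $\nabla\Lambda_i(\theta)\cdot v<0$ for some $i\in I(\theta)$.*

*(b) The restrictions of $\nabla\Lambda_i(\theta)$, $i\in I(\theta)$, to $\operatorname{supp}\theta$ span $\mathbb R^{\operatorname{supp}\theta}$. In particular, $F_w$ is finite.*

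*(c) There is $\kappa_w>0$ such that $\min_i\Lambda_i(\xi)\le-\kappa_w\operatorname{dist}(\xi,F_w\cup\{0\})$ for all $\xi\in\Pi_w$.*

*Proof.* (a) Suppose not. For small $t>0$, the point $\theta+tv$ lies in $\Pi_w$ and all $\Lambda_i$ are positive there. This follows from strict convexity for $i\in I(\theta)$ and from continuity for the others. Shrinking the point slightly gives $\xi\in\Theta$ with $w\cdot\xi<1$, a contradiction.

(b) Otherwise some $v\ne0$ supported on $\operatorname{supp}\theta$ is orthogonal to all these gradients. One of $\pm v$ contradicts (a). So $\theta$ is a nonsingular solution of $k$ quadratic equations in $k=|\operatorname{supp}\theta|$ unknowns. By Bézout's theorem, each such system has at most $2^k$ nonsingular solutions.

(c) Near a point of $F_w$, use (a), compactness of the unit directions, and Taylor's formula. Near zero, use (2). On the remaining compact set, $\min_i\Lambda_i$ is continuous and negative. ∎

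The proof of (b) gives the first two assertions of Proposition 1.

For the generic assertions, note that each exceptional set of menus is semialgebraic. If it had positive measure, it would contain a ball. On a smaller ball, the objects witnessing the exception could be chosen as $C^1$ functions of the menu, with constant supports and constant sets $I(\theta)$. This uses semialgebraic choice and generic smoothness (Bochnak et al. 1998).

Suppose first that $\theta_0\in F_w$ is secondary throughout such a ball. Write $\theta_0=\sum_{j\ge1}\lambda_j\theta_j$ as a convex combination of at most $d+1$ other bottlenecks, with $\lambda_j>0$. All of them lie in $F_w$. Lemma 1(a) and Farkas' lemma give, for $j\ge0$,
$$w=\sum_{i\in I(\theta_j)}t_{ij}\nabla\Lambda_i(\theta_j)+\nu_j,$$
where $t_{ij}\ge0$ and $\nu_j$ vanishes on $\operatorname{supp}\theta_j$. Since $w\cdot\theta_j=1$, the sum $\bar t_j=\sum_it_{ij}$ is positive.

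Let $H$ be the orthogonal projection onto $\theta_0^\perp$. Perturb every $A_i$ in the direction $H$, and denote derivatives by dots. Differentiating $\Lambda_i(\theta_j)=0$ yields
$$w\cdot\dot\theta_j=-\tfrac12\bar t_j\,\theta_j^\top H\theta_j.$$
This is zero for $j=0$ and negative for $j\ge1$. But differentiating the convex combination gives $w\cdot\dot\theta_0=\sum_{j\ge1}\lambda_j\,w\cdot\dot\theta_j$, because $\sum_j\dot\lambda_j=0$. This is a contradiction.

Suppose next that $|I(\theta)|>k=|\operatorname{supp}\theta|$ throughout a ball. Some $k$ active equations determine $\theta$ locally. Perturbing the drift of another active activity in the direction $\theta$ leaves $\theta$ fixed but violates that activity's equation. This is again a contradiction. ∎

### A.2. Proof of Theorem 1

We first record two properties of $F$. We then construct a supersolution, classify entire solutions, and combine these results.

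#### Step I: Geometry of the bottlenecks

**Lemma 2.** *(a) There are $\kappa>0$ and finitely many vectors $w$ such that, for every $x\in\mathcal O$, the set $\{\theta\in F:\theta\cdot x\le(1+\kappa)\varphi(x)\}$ is contained in one of the corresponding $F_w$.*

*(b) There is $g:F\to[0,\infty)$, vanishing exactly at the primary bottlenecks, such that every secondary $\theta_0$ admits a vector $v_0$ with*
$$g(\theta)-g(\theta_0)\le v_0\cdot(\theta-\theta_0)-1\qquad(\theta\in F\setminus\{\theta_0\}).$$

*Proof.* (a) For each nonempty $T\subseteq F$, minimize $\max_{\theta\in T}w\cdot\theta$ over $\{w\ge0:\varphi(w)\ge1\}$. This linear program attains its value, which is at least $1$. If the value is $1$, fix a minimizer $w$. Then $\varphi(w)=1$, so $w>0$ and $T\subseteq F_w$.

Choose $1+\kappa$ below all the values that exceed $1$. Testing with $x/\varphi(x)$ shows that the set in the statement has value $1$.

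(b) Let $g_0(\theta)$ be the maximum of $1-\sum_j\lambda_j^2$ over all representations of $\theta$ as a convex combination of primary bottlenecks. It vanishes exactly at the primary ones.

Suppose $\theta_0=\sum_{\theta\ne\theta_0}\mu_\theta\theta$ is a convex combination. Averaging optimal representations and using strict concavity gives $g_0(\theta_0)>\sum\mu_\theta g_0(\theta)$. Hence the convex hull of the points
$$\big(\theta-\theta_0,\ g_0(\theta)-g_0(\theta_0)\big),\qquad\theta\ne\theta_0,$$
misses the ray $\{0\}\times[0,\infty)$. By separation, some linear functional is negative on these points and has a nonnegative last coefficient. We may increase that coefficient slightly to make it positive. A large multiple of $g_0$ is then the required $g$. ∎

#### Step II: Construction of a supersolution

For $\beta\in(0,1]$, put $\gamma_\theta=g(\theta)/\beta$ and $\gamma=\max_\theta\gamma_\theta$. Define $u(x)>0$ by
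$$\sum_{\theta\in F}\pi_\theta=1,\qquad \pi_\theta=\exp\Big\{\beta\Big(u-\frac1u+\gamma_\theta\log u-\theta\cdot x\Big)\Big\}.\tag{5}$$
The sum increases from $0$ to $\infty$ in $u$, with positive derivative. So $u$ is well defined and smooth on $\mathbb R^d$. Write
$$\omega_\theta=1+\frac1{u^2}+\frac{\gamma_\theta}u,\qquad \bar\omega=\sum_\theta\pi_\theta\omega_\theta,\qquad \bar\theta=\sum_\theta\pi_\theta\theta.$$

Since each $\pi_\theta\le1$,
$$u-1/u\le\varphi\quad\text{wherever }u\ge1.\tag{6}$$
The function $\varphi$ is nondecreasing and vanishes on $\partial\mathcal O$. Hence $\{u>1\}\subseteq\mathcal O$, and $u\le1+\varphi$ on $\mathcal O$. Since some $\pi_\theta\ge1/|F|$, we also have
$$e^{-u}\le C\sum_{\theta\in F}e^{-S_\theta}\le Ce^{-\varphi/2}\quad\text{on }\mathcal O.\tag{7}$$
In the limit of Theorem 1(b), $u\to\infty$ and $\pi_{\theta'}/\pi_\theta\to0$ for $\theta'\neq\theta$. Thus $\pi_\theta\to1$ and
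$$u(x)-\theta\cdot x\to0.\tag{8}$$

**Lemma 3.** *For every sufficiently small $\beta$ there is $u_0\ge2$ such that, on $\{u\ge u_0\}$,*
$$\nabla u=\bar\theta/\bar\omega,\qquad 1\le\bar\omega\le2,\qquad c\le|\nabla u|\le C,\qquad D^2u\succeq-C\beta\,\mathrm{Id},$$
*with $c,C$ independent of $\beta$. On this set, the feedback rule that chooses $i$ to minimize $\Lambda_i(\nabla u)$ satisfies $\mathcal G_ie^{-u}\le0$.*

*Proof.* In this proof $c,C$ are independent of $\beta$, while $u_0$ may depend on $\beta$. Take $u_0$ so large that all $\omega_\theta\le2$.

Put $\xi_\theta=\omega_\theta\nabla u-\theta$. Differentiating (5) gives $\sum\pi_\theta\xi_\theta=0$, which proves the assertions about $\nabla u$. Differentiating again gives
$$\bar\omega\,D^2u=-\beta\sum_\theta\pi_\theta\xi_\theta\xi_\theta^\top-\Big(\sum_\theta\pi_\theta\frac{d\omega_\theta}{du}\Big)\nabla u\,\nabla u^\top.$$
Since $d\omega_\theta/du<0$, the Hessian bound follows, and so does
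$$e^u\mathcal G_ie^{-u}\le\Lambda_i(\nabla u)+C\beta\sum_\theta\pi_\theta|\xi_\theta|^2.\tag{9}$$
We compare both terms on the right with the same distance.

*The first term.* Choose $w$ for the current state by Lemma 2(a), and put $\epsilon=\bar\omega-1\ge u^{-2}$. By (6), every $\theta\notin F_w$ has $\theta\cdot x>(1+\kappa)(u-1)$. For large $u_0$, such a $\theta$ has $\pi_\theta\le e^{-\beta\kappa u/2}$. Enlarging $u_0$, we get $w\cdot\bar\theta\le1+\epsilon/2$, and hence $w\cdot\nabla u\le1-\epsilon/4$.

So $\nabla u\in\Pi_w$. Let $\theta_0\in F_w$ be nearest to $\nabla u$, at distance $D$. The last inequality, Lemma 1(c) and $c\le|\nabla u|\le C$ give
$$\epsilon\le CD,\qquad|\bar\theta-\theta_0|\le CD,\qquad\min_i\Lambda_i(\nabla u)\le-cD.\tag{10}$$

*The second term.* We claim that $1-\pi_{\theta_0}\le CD$. Since $F$ is finite, any $T\subseteq F$ with $\theta_0\notin\operatorname{conv}T$ satisfies
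$$\sum_{\theta\in T}\pi_\theta\le C\Big|\sum_{\theta\in T}\pi_\theta(\theta-\theta_0)\Big|.\tag{11}$$
If $\theta_0$ is primary, take $T=F\setminus\{\theta_0\}$. The claim follows from (10).

If $\theta_0$ is secondary, Lemma 2(b) gives, for $\theta\ne\theta_0$,
$$\pi_\theta\le\frac{\pi_\theta}{\pi_{\theta_0}}\le\frac1u\exp\big\{(\theta-\theta_0)\cdot(v_0\log u-\beta x)\big\}.$$
Thus $T=\{\theta\ne\theta_0:\pi_\theta>1/u\}$ lies in an open half-space whose boundary contains $\theta_0$. By (10) and (11),
$$1-\pi_{\theta_0}\le CD+C/u.$$
If $\pi_{\theta_0}\ge1/2$, then $\epsilon\ge g(\theta_0)/(2u)$, so $1/u\le CD$. If $\pi_{\theta_0}<1/2$, the last display forces $D\ge c$ once $u_0$ is large. The claim holds in both cases.

The vectors $\xi_\theta$ are bounded, and $\pi_{\theta_0}\xi_{\theta_0}=-\sum_{\theta\ne\theta_0}\pi_\theta\xi_\theta$. Therefore
$$\sum_\theta\pi_\theta|\xi_\theta|^2\le C(1-\pi_{\theta_0})\le CD.$$
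For the minimizing activity, the right side of (9) is at most $(-c+C\beta)D$. This is nonpositive for small $\beta$. ∎

We fix $\beta$ small enough for Lemma 3, and for Lemma 6 below with $\eta/4$ in place of $\eta$. This fixes $\gamma$ in Definition 3.

#### Step III: Entire solutions

**Lemma 4.** *Let $W>0$ be a $C^2$ solution of (4) on $\mathbb R^d$.*

*(a) Suppose $\varepsilon=0$, $\xi\in\mathbb R^d$, $\rho>0$, and $W(z+n\xi)\le C\rho^nW(z)$ for all $z$ and all integers $n\ge1$. Then $W(z+\xi)\le\rho W(z)$.*

*(b) Suppose that either $\theta\ne0$ and $\varepsilon=0$, or $\theta=0$ and $\varepsilon=1$. If $W\asymp e^{-\theta\cdot z}$, then $e^{\theta\cdot z}W$ is constant. If $W\asymp e^{-\theta\cdot z}+e^{-\theta'\cdot z}$ with $\theta'\notin\{0,\theta\}$, then $e^{\theta\cdot z}W$ is a function of $(\theta'-\theta)\cdot z$.*

*Proof.* (a) Let $\lambda=\sup_zW(z+\xi)/W(z)$, and take a maximizing sequence $z_n$. By (S2), a subsequence of $W(z_n+\cdot)/W(z_n)$ converges to a solution $\widetilde W$ satisfying the same hypothesis. The function $\widetilde W(\cdot+\xi)-\lambda\widetilde W$ is nonpositive and vanishes at $0$. By (S3) it vanishes everywhere. Thus $\lambda^n=\widetilde W(n\xi)\le C\rho^n$, and $\lambda\le\rho$.

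(b) If $\theta\ne0$, apply (a) to $\pm\xi$ with $\rho=e^{\mp\theta\cdot\xi}$. Here $\xi$ is arbitrary in the one-term case, and orthogonal to $\theta'-\theta$ in the two-term case.

Now let $\theta=0$. Take $\xi$ arbitrary in the one-term case, and $\theta'\cdot\xi>0$ in the two-term case. We show that $D=W(\cdot+\xi)-W$ is nonpositive.

In the two-term case, suppose $\theta'\cdot z_n\to-\infty$. Every subsequential limit of $W(z_n+\cdot)/W(z_n)$ solves (4) with $\varepsilon=0$ and is comparable to $e^{-\theta'\cdot z}$. By the case already proved, it equals $e^{-\theta'\cdot z}$. Hence $D(z_n)<0$ eventually. So $\theta'\cdot z$ is bounded below on $\{D>0\}$.

Suppose $\sup D>0$, and take a maximizing sequence $z_n$ in $\{D>0\}$. In both cases $W(z_n+t\xi)$ is bounded uniformly in $n$ and $t\ge0$. For a subsequential limit $\widetilde W$ of $W(z_n+\cdot)$, the function $\widetilde W(\cdot+\xi)-\widetilde W$ attains its positive supremum at $0$. By (S3) it is constant. Then $\widetilde W(n\xi)\to\infty$, a contradiction.

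Thus $D\le0$. In the two-term case this extends by continuity to $\theta'\cdot\xi=0$. Applying the inequality to $\pm\xi$ completes the proof. ∎

#### Step IV: Proof of Theorem 1

*Lower bound in (a).* Fix $\theta\in F$ and any policy. Stopped at failure, $Y=e^{-\theta\cdot X}$ is a submartingale with values in $[0,1]$. It therefore converges and has finite quadratic variation. Before failure, its quadratic variation grows at rate at least $cY^2$. So its limit is zero on survival, and $e^{-\theta\cdot x}\le\mathbb P_x(\text{failure})$.

*Upper bound in (a).* For $z\ge0$, $K\ge u_0$ and $u(y)\ge K$, we claim that
$$\psi(z+y)\le e^{K-u(y)}\sup\{\psi(z+y'):u(y')=K\}.\tag{12}$$
Apply the rule of Lemma 3 to $X-z$ until $u(X-z)=K$. The firm cannot fail before this time. Since $e^{-u(X-z)}$ is a supermartingale until then, the time is finite with probability at most $e^{K-u(y)}$. Dynamic programming gives (12).

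The function $\psi$ is nonincreasing in each coordinate. Taking $K=u_0$ therefore gives
$$\psi(z+y)\le e^{u_0-u(y)}\psi(z)\qquad(z\ge0,\ y\in\mathcal O),\tag{13}$$
where the case $u(y)<u_0$ follows from monotonicity alone. Setting $z=0$ and using (7) proves (a).

*Part (b).* Put $h(x)=e^{\theta\cdot x}\psi(x)$. Call a sequence *deep* if it satisfies the two limit conditions in (b). Deep sequences exist: a small perturbation of a vector $w$ with $\theta\in F_w$ makes the extreme point $\theta$ the unique minimizer. They remain deep under fixed translations, since the scores are Lipschitz.

Let $C_\theta$ be the least limit point of $h$ over all deep sequences. By (a), $1\le C_\theta<\infty$. Choose a deep sequence with $h(z_n)\to C_\theta$. Apply (a), (S2) and Lemma 4(b) to $e^{\theta\cdot z_n}\psi(z_n+\cdot)$. This shows that $h(z_n+\cdot)\to C_\theta$ locally uniformly.

Fix $K\ge u_0$ and $\delta>0$. Choose $z=z_n$ such that $h(z+\cdot)\le C_\theta+\delta$ on the compact set
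$$\{y\ge0:\ \operatorname{supp}y\subseteq\operatorname{supp}\theta,\ \theta\cdot y=K-1/K\}.$$
By (6), every $y'$ with $u(y')=K$ dominates a point of this set. Monotonicity and (12) give
$$\psi(x)\le(C_\theta+\delta)\,e^{1/K}\,e^{-\theta\cdot z-u(x-z)}\qquad\text{when }u(x-z)\ge K.$$
By (8), $\limsup h\le(C_\theta+\delta)e^{1/K}$ along every deep sequence. Let $\delta\to0$ and $K\to\infty$. ∎

We will need one further consequence.

**Lemma 5.** *There is $K_0$ such that $|\nabla\psi(x)|\ge c\,\psi(x)$ whenever $\min_kx_k\ge K_0$.*

*Proof.* Suppose all coordinates of $x_n$ tend to infinity, and let $W$ be a $C^2_{\rm loc}$ limit of $\psi(x_n+\cdot)/\psi(x_n)$. By (7) and (13), $W(z+n\xi)\le Ce^{-n\varphi(\xi)/2}W(z)$ for $\xi>0$. Lemma 4(a) gives $W(t\mathbf 1)\le e^{-t\varphi(\mathbf 1)/2}$ for $t>0$. Hence $\mathbf 1\cdot\nabla W(0)\le-\varphi(\mathbf 1)/2$. The lemma follows from (S2) by contradiction. ∎

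### A.3. Proof of Theorem 2

Dividing $(b_i,A_i,c_i)$ by $c_i$ is a time change that preserves $V,\psi,F$ and $J$. We therefore assume $c_i=1$ in this section. For $p\in P$, write $s_p(z)=R-p\cdot(U-z)$.

#### Step I: Upper bounds and a crude lower bound

Suppose $\bar V$ is bounded below, satisfies $\mathcal G_i\bar V\le1$ for all $i$, and dominates the terminal payoff. Then $V\le\bar V$ by Itô's formula and Fatou's lemma. If also $\bar V\ge0$, then $V^{Fr}\le\bar V$.

*Case (1).* Choose $K_1\ge\frac12\max_{i,\,p\in P}p^\top A_ip$, and define
$$f(t)=t+K_1e^{-1-t/K_1}\quad(t\ge-K_1),\qquad f(t)=0\quad(t\le-K_1).$$
Then $f\ge t^+$, and $f'$ is Lipschitz with $0\le f'\le1$ and $f''\le(1-f')/K_1$. So Itô's formula applies, and for any constant $k$,
$$\mathcal G_if(s_p-k)\le f'+(1-f')=1.\tag{14}$$
Let $p$ be the price at $x$, take $k=s(x)\ge0$, and set
$$\bar V=f(s_p-k)+k\big(1-\psi+\psi(U)\big).$$
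This is nonnegative, and it is at least $R$ on $\mathcal M$, where $s_p\ge R$ and $\psi\le\psi(U)$. Since $\mathcal G_i\psi\ge0$, we have $\mathcal G_i\bar V\le1$. Theorem 1 gives $L\psi(U)\le C$. Hence
$$V(x)\le V^{Fr}(x)\le s(x)(1-\psi(x))+C.\tag{15}$$

*Case (2).* Here $\Lambda_i(\underline a_ke_k)\le0$ for all $i,k$, and $s_p\ge-CL$ on $\overline{\mathcal O}$. So $\bar V=s_p+CL\sum_ke^{-\underline a_kz_k}$ gives the upper bound.

*A crude lower bound.* For small $\alpha$ and large $C$, the function
$$\Xi(z)=R-\frac C\alpha\log\sum_ke^{\alpha(U_k-z_k)}-R\sum_ke^{-\alpha z_k}$$
satisfies $\mathcal G_{\mu^\circ}\Xi\ge1$. It is at most $R$ on the closure of $\mathcal O\setminus\mathcal M$, and at most $0$ on $\partial\mathcal O$. Under the rule maximizing $\mathcal G_i\Xi$, the stopped process $\Xi(X(t))-t$ is a submartingale. Hence $\mathbb E\tau<\infty$ and $V\ge\Xi$. Therefore, on $\overline{\mathcal O}$,
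$$V(z)\ge R-C\Big(1+\max_k(U_k-z_k)^+\Big)-R\sum_ke^{-cz_k}\ge-CL.\tag{16}$$

#### Step II: Joining protection to growth

**Lemma 6.** *If $\beta$ is sufficiently small, every $\eta$-regular $x$ satisfies*
$$V(x)\ge s(x)-C\big(1+Le^{-u(x)}\big).$$
*If also $s(x)\le-\eta L$, then $V(x)\ge s(x)-C$.*

*Proof.* By (16), we may assume that $L$ is large. Let $p$ be the price at $x$, and put $J=J(x)$. We construct a barrier in a tube around the fluid path.

*Coordinates.* Let $I_0=\{i:r_i=0\}$ and $Z=\{k:p_k=0\}$. The normal cone of $P$ at $p$ is generated by $b_i$, $i\in I_0$, and $-e_k$, $k\in Z$. By regularity it contains the ball of radius $\eta L$ about $U-x$. Subtracting $\kappa_1L$ times the sum of the generators, for a small constant $\kappa_1$, shows that
$$U-x=\sum_{i\in I_0}t_ib_i-\nu,\qquad t_i\ge\kappa_1L,\qquad\nu\in\mathbb R^Z,\quad\nu_k\ge\kappa_1L\ \ (k\in Z).$$
Multiplying by $p$ gives $\sum_it_i=J\le CL$. Put $m=\sum_it_ib_i/J$ and $x^*=x+Jm=U+\nu$. Then $p\cdot m=1$.

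The generators span $\mathbb R^d$. So there is a subspace $E\subseteq\operatorname{span}\{b_i:i\in I_0\}$, depending only on $p$, with $p^\perp=E\oplus\mathbb R^Z$. Every point has unique coordinates
$$z=x^*-tm+y+y',\qquad t=p\cdot(U-z),\quad y\in E,\quad y'\in\mathbb R^Z.$$
These are affine functions of $z$ with bounded gradients.

Write $\langle y\rangle=(1+|y|^2)^{1/2}$. Each vector of $E$ is a combination of the $b_i$, $i\in I_0$, with coefficients summing to zero. Also $t_i/J\ge c$. Hence, for small fixed $\delta$, there is a probability vector $\mu=\mu(z)$ on $I_0$ with drift
$$b_\mu=m-\delta y/\langle y\rangle.$$
Under $\mathcal G_\mu$, the drifts of $t,y,y'$ are $-1$, $-\delta y/\langle y\rangle$ and $0$.

*The tube.* For $\epsilon\le\min\{\eta/8,\kappa_1\}$, let
$$\Omega=\{z\in\mathcal O:\ 0<t<J+\epsilon L,\ |y|^2+|y'|^2<\epsilon^2L^2\}.$$
It contains $x$ and is disjoint from $\mathcal M$. If $z\in\overline\Omega$ and $z_k\le\eta L/2$, then $tm_k\ge\eta L/4$. Therefore
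$$z\in\overline\Omega,\ z_k\le\eta L/2\quad\Longrightarrow\quad m_k\ge\kappa_2,\quad t\ge\kappa_2L,\tag{17}$$
where $\kappa_2>0$ is independent of $\epsilon,\delta,\beta$. Take $\delta\le\kappa_2/2$.

Put $\Delta=s_p-V=R-t-V$. By (1), $r_i+\mathcal G_i\Delta\ge0$ for all $i$. By (16), $\Delta\le CL$ on $\overline\Omega$. On the face $t=0$ we have $\nu+y'\ge0$ and all $z_k>\eta L/2$. So (16) gives $\Delta\le C(1+|y|)$ there.

We use the following comparison. Suppose that on an open subset of $\Omega$ a $C^2$ function $\Phi$ satisfies
$$\min_i(r_i+\mathcal G_i\Phi)<0.\tag{18}$$
Then $\Delta-\Phi$ has no interior maximum. Thus $\Delta\le\Phi$ on the boundary implies $\Delta\le\Phi$ inside.

*The growth barrier.* For small $\lambda>0$, the function $H=e^{\lambda\langle y\rangle}$ satisfies
$$\mathcal G_\mu H\le H\Big(-\lambda\delta\frac{|y|^2}{\langle y\rangle^2}+C\lambda^2+\frac{C\lambda}{\langle y\rangle}\Big)\le C-\frac{\lambda\delta}2H.$$
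For small $\zeta>0$, it follows that
$$\mathcal G_\mu(e^{-\zeta t}H)\le e^{-\zeta t}(\mathcal G_\mu H+C\zeta H)\le Ce^{-\zeta t}.$$
Also $\mathcal G_\mu e^{-\zeta t}\ge\zeta e^{-\zeta t}$. On $\Omega$ we have $\mathcal G_\mu(|y|^2+|y'|^2)\le C$ and $\mathcal G_\mu(t-J)_+^3\le CL$. Hence, for large $C_1$, the nonnegative function
$$G=e^{-\zeta t}H+C_1(1-e^{-\zeta t})+\frac{|y|^2+|y'|^2+C_1t}{L}+\frac{(t-J)_+^3}{L^2}$$
satisfies $\mathcal G_\mu G\le-1/L$ on $\Omega$, and $G(x)\le C$.

Decrease $\epsilon$ so that $\lambda\epsilon\le\zeta\kappa_2$ and $2\epsilon J\le\eta^2L$. By (17),
$$|\mathcal G_iG|\le C\ \text{ for all }i,\text{ at points of }\Omega\text{ with }\min_kz_k\le\eta L/2.\tag{19}$$
We have $G\ge c(1+|y|)$ on $t=0$. On the lateral boundary and on $t=J+\epsilon L$, we have $G\ge\epsilon^3L$. Choose $C_2\ge1$ so that $C_2G\ge\Delta$ on these three parts of the boundary.

*The second assertion.* Suppose $s(x)\le-\eta L$. Consider $z\in\overline\Omega$ with some $z_k=0$. If $t<J$, then
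$$z=(t/J)x+(1-t/J)x^*+y+y'.$$
This gives $0\ge(1-t/J)\eta L-2\epsilon L$, so $J-t\le\eta L$. The last inequality also holds if $t\ge J$. Thus $\Delta(z)=s(x)+J-t\le0$. Comparison with $\Phi=C_2G$ gives $\Delta(x)\le C$.

*The first assertion.* If $u(x)\le u_0$, it follows from $\Delta\le CL$. Otherwise we work on $\Omega\cap\{u>u_0\}$. For small $\alpha\in(0,1/2]$, define the increasing $C^2$ function
$$\chi(v)=\begin{cases}e^{\alpha v},&v\le0,\\ 1+\alpha(1-\alpha)v+\alpha^2(e^v-1),&v\ge0.\end{cases}$$
Set $v=\log L+u_0-u$ and $\Phi=C_2G+C_3\chi(v)$. On $u=u_0$ we have $\chi(v)\ge\alpha^2L$. So $\Phi\ge\Delta$ on the whole boundary if $C_3$ is large. Direct differentiation gives
$$\begin{aligned}\mathcal G_i\chi(v)&=\chi'\,e^u\mathcal G_ie^{-u}+\tfrac12(\chi''-\chi')\nabla u^\top A_i\nabla u\\ &=-\chi'\,\mathcal G_iu+\tfrac12\chi''\,\nabla u^\top A_i\nabla u.\end{aligned}\tag{20}$$
We check (18) in three zones.

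(i) Suppose $v\ge0$. By (7), $\min_kz_k\le C\log L$, so (19) applies. Here $\chi''-\chi'=-\alpha(1-\alpha)$. For the activity of Lemma 3, the first line of (20) is at most $-c$. Hence (18) holds for large $C_3$.

(ii) Suppose $v<0$ and $u\le\sqrt L$. If the support of $\theta\in F$ contains a coordinate with $z_k>\eta L/2$, then $\pi_\theta\le e^{-cL}$ by (5). For every other $\theta$, (17) gives $b_\mu\cdot\theta\ge\kappa_2|\theta|/2$. So for large $L$ we have $b_\mu\cdot\nabla u\ge\kappa_3$, with $\kappa_3>0$ independent of $\alpha,\beta$. The second line of (20) and Lemma 3 give
$$\mathcal G_\mu\chi(v)\le\chi'\,(-\kappa_3+C\beta+C\alpha),$$
with $C$ independent of $\alpha,\beta$. This is nonpositive for small $\alpha,\beta$. Since $\mu$ is supported on $I_0$ and $\mathcal G_\mu G<0$, (18) follows.

(iii) Suppose $u>\sqrt L$. Then $\mathcal G_\mu\chi(v)\le Ce^{\alpha v}=o(1/L)$, while $\mathcal G_\mu G\le-1/L$. Again (18) holds for large $L$.

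Thus $\Delta(x)\le\Phi(x)$. Since $\chi(v)\le1+e^v$, the first assertion follows. ∎

#### Step III: Proof of Theorem 2

*Case (1).* Given (7), (15) and Lemma 6, it remains to prove the lower bound with error $C\log L$. If $\psi(z)\le L^{-2}$, then $\varphi(z)\ge2\log L$, and (7) gives $Le^{-u(z)}\le C$. We may therefore assume $\psi(x)>L^{-2}$.

Use a feedback rule with $\mathcal G_i\psi=0$. Let $\tau'$ be the first time that the firm fails, or $\psi(X)=L^{-2}$, or $|X-x|=\eta L/2$. The milestone is not reached earlier, since $J>0$ on this ball.

We first show that $\mathbb E\tau'\le C\log L$. Until $\tau'$, the process $-\log\psi(X)$ lies in $[0,2\log L]$ and has drift $\nabla\psi^\top A_i\nabla\psi/(2\psi^2)$. By Lemma 5, the expected time spent with $\min_kX_k\ge K_0$ is at most $C\log L$.

From a state with some $X_k\le K_0$, failure occurs within one time unit with probability at least $c$. Indeed, $X_k$ has bounded drift, and its martingale part is a Brownian motion run at a speed bounded below. So the expected time spent in such states is at most $C$.

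Next,
$$V(X(\tau'))\ge s(x)\big(1-\psi(X(\tau'))\big)-C-C|X(\tau')-x|.$$
At failure this is immediate. On the sphere it follows from (16). On $\psi=L^{-2}$ it follows from Lemma 6, since the state is $\eta/2$-regular.

The process $\psi(X)$ is a bounded martingale, and $\mathbb E|X(\tau')-x|\le C(1+\mathbb E\tau')$. Therefore
$$V(x)\ge\mathbb E\big[V(X(\tau'))-\tau'\big]\ge s(x)(1-\psi(x))-C\log L.$$

*Case (2).* Choose $\epsilon$ so that every state within $\epsilon L$ of $x$ is $\eta/2$-regular and has $s\le-\eta L/2$. By Lemma 6, $V-s\ge-C_4$ at these states. We may assume $C_4\epsilon^2\ge\eta/4$.

Fix $k$ and an activity $i$ with $\mathsf a_i(e_k)=\underline a_k$. On $\{z\in\mathcal O:|z-x|<\epsilon L,\ z_k<x_k+1\}$, define
$$\Xi(z)=\frac{\eta L}4\big(e^{-\underline a_kz_k}-e^{-\underline a_k(x_k+1)}\big)-C_4\Big(1+\frac{|z-x|^2}L\Big)-C_5(x_k+1-z_k).$$
Since $b_{ik}>0$, a large $C_5$ ensures $\mathcal G_i\Xi>r_i\ge\mathcal G_i(V-s)$. On $\partial\mathcal O$ we have $V-s\ge\eta L/2\ge\Xi$. On the rest of the boundary, $\Xi\le-C_4\le V-s$. The maximum principle gives
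$$V(x)-s(x)\ge\Xi(x)\ge cLe^{-\underline a_kx_k}-C.$$
Averaging over $k$ completes the proof. ∎

### A.4. Proof of Theorem 3

#### Step I: Local limits

Apply Theorem 2 with $\eta/2$, together with Theorem 1(a). For a suitable constant $C_6$, the function $W=\sigma(s-V)+C_6$ satisfies
$$cL\sum_{\theta\in\mathcal B\text{ primary}}e^{-S_\theta}\le W\le CL\sum_{\theta\in\mathcal B}e^{-S_\theta}\tag{21}$$
at all states within distance $cL$ of $x$. There $W$ solves (4) with $\varepsilon=1$, and the optimal activities are those attaining the minimum.

We argue by contradiction. Take instances and states $x_n$ at which the relevant set $T$ leads by $n$ but the conclusion fails. Passing to a subsequence, we may fix $\sigma$, $p$ and $T$. Since $x_n\notin\mathcal M$, we have $L_n\ge n$. Define
$$W_n(z)=\varepsilon_nW(x_n+z),\qquad\varepsilon_n=e^{S_\theta(x_n)}/L_n.$$
These functions solve (4) with parameter $\varepsilon_n$ on balls exhausting $\mathbb R^d$. If $\theta=0$, then $\varepsilon_n=1$. Otherwise $0\notin T$, and $\varepsilon_n\to0$.

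By (21) and (S2), a subsequence converges in $C^2_{\rm loc}$ to a solution $W_\infty$ with parameter $\varepsilon=\mathbf 1_{\{\theta=0\}}$. Labels outside $T$ contribute nothing to the limit of (21). If a fixed activity $i$ is optimal at $x_n+z_n$ and $z_n\to z$, then
$$\varepsilon r_i+\sigma\mathcal G_iW_\infty(z)=0.\tag{22}$$

#### Step II: One leading label

Here $W_\infty\asymp e^{-\theta\cdot z}$. By Lemma 4(b), $W_\infty$ is a positive multiple of $e^{-\theta\cdot z}$. So (22) says that $\ell_i(\theta)=0$. Applied to an activity that violates (a) for infinitely many $n$, this is a contradiction.

#### Step III: Two leading labels

We may assume $y(x_n)\to y_\infty$. By (21) and Lemma 4(b),
$$W_\infty(z)=e^{-\theta\cdot z}\,w(y_\infty+v\cdot z),\qquad c(1+e^{-t})\le w(t)\le C(1+e^{-t}),\tag{23}$$
with constants independent of $M$ and $\delta$. Put $\Gamma=\log w$ if $\theta\ne0$, and $\Gamma=w$ if $\theta=0$. Let $q=-\sigma\Gamma'$.

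If $\theta=0$, then
$$r_i+\sigma\mathcal G_iW_\infty=\tfrac12v^\top A_iv\,(h_i-a_iq-q').$$
If $\theta\ne0$, then
$$\frac{\sigma\mathcal G_iW_\infty}{W_\infty}=\sigma\Lambda_i(\theta+\sigma qv)-\tfrac12q'\,v^\top A_iv=\tfrac12v^\top A_iv\,(h_i-a_iq+\sigma q^2-q').$$
Thus $q$ solves the differential equation in (3) on all of $\mathbb R$. Moreover, (22) holds exactly for the activities minimizing $h_i-a_iq(y_\infty+v\cdot z)$.

The equation is autonomous and locally Lipschitz, so $q$ is constant or strictly monotone. The bounds in (23) force $q(+\infty)=0$. They also force $q(-\infty)=\sigma$ if $\theta\ne0$, and $q(-\infty)=\sigma\infty$ if $\theta=0$. By uniqueness, $q=Q(\cdot-y_0)$ for some $y_0$, and $Q$ has the stated properties.

To bound $y_0$, note that
$$\Gamma(t)-\Gamma(\infty)=\int_{t-y_0}^\infty|Q|.$$
By (23), the left side is at most $C$ at $t=0$, and at least $1$ at $t=-C$. The integral decreases from $\infty$ to $0$ as its lower limit runs over $\mathbb R$. Only finitely many functions $Q$ occur, so $|y_0|\le C$.

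Finally, $y(x_n+z_n)\to y_\infty+v\cdot z$ whenever $z_n\to z$. By (22) and compactness of $\{|z|\le M\}$, the conclusion of (b) holds with this $y_0$ for all large $n$. This is the desired contradiction. ∎

### A.5. Proof of Proposition 2

Here $\Lambda_i(\theta)=\frac12\theta^\top A\theta-\theta_i$, so $I(\theta)\subseteq\operatorname{supp}\theta$. By Proposition 1, equality holds at every bottleneck. Each bottleneck therefore has the form
$$\theta^S=\frac{2\,\mathbf 1_S}{\mathbf 1_S^\top A\mathbf 1_S},\qquad\emptyset\ne S\subseteq\{1,\dots,d\}.$$
All these vectors lie in $\Theta$, so $\varphi(x)=\min_S\theta^S\cdot x$ on $\mathcal O$.

(a) We have
$$\theta^S\cdot x=\frac2{1+\rho(|S|-1)}\cdot\frac1{|S|}\sum_{k\in S}x_k.$$
If $x_k=1$ on $S$ and $x_k$ is large off $S$, then $\theta^S$ is the unique minimizer, and hence is primary. The full set $S$ gives the formula for $\varphi$.

(b) Given a graph on $d$ vertices with clique number $\omega$, set $A_{kk}=d^3$. Set $A_{jk}=1$ for edges and $A_{jk}=-d^2$ for non-edges. This matrix is strictly diagonally dominant, hence positive definite. The ratio $\mathbf 1_S^\top A\mathbf 1_S/|S|$ equals $d^3+|S|-1$ for a clique and is below $d^3$ otherwise. So $\varphi(\mathbf 1)=2/(d^3+\omega-1)$, which determines $\omega$. ∎

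## Appendix B. Proof of Results in the Free Lower Boundary Extension

*Proof of Proposition 3.* By (14), the function $f(s_p)$ bounds $V^{Fr}$ from above for every $p\in P$. Choosing $p$ optimal at $x$ gives $0\le V^{Fr}(x)\le f(s(x))$. The right side is zero when $s(x)\le-K_1$, which proves (a).

Under the hypotheses of (b), Lemma 6 and (7) give $V^{Fr}(x)\ge V(x)\ge s(x)-C$. This is positive for large $K$.

Case (1) of Theorem 2 holds for $V^{Fr}$ by (15) and $V^{Fr}\ge V$. For Theorem 3, consider the sequence in §A.4. On each fixed ball about $x_n$, we have $\psi\to0$ and
$$V^{Fr}\ge\tfrac12\eta L_n(1-\psi)-C\log L_n>0$$
for large $n$. By (S1), $V^{Fr}$ solves the HJB equation there, and it satisfies (21). The proof in §A.4 therefore applies unchanged. ∎
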